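# The Price of Not Coordinating: Age of Information in Multiple-Source Multiple-Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ sources that are sensed by $n$ servers and reported to a monitor. Each server has a sampling budget and an arbitrary service time distribution, which may depend on the server but not on the source. Preempted updates are lost. We ask how much the age of information can be reduced by a controller that observes and commands all servers. For the age averaged over the sources, we prove that servers that never communicate, and see only their own deliveries, come within a factor of $2$ of the best such controller. Poisson sampling with last-come-first-serve (LCFS) preemption, which uses no feedback at all, comes within a factor of $2(1+e)$. This improves to $2e$ without budgets and to $4$ for exponential service. All four constants are the best possible. We also give guarantees for every source simultaneously, and hence for arbitrary weights. The factor $2$ persists if each server is exponential or has no budget, and the factor $4$ persists for exponential service. In general we obtain the factors $5$ and $22$. For identical servers, we determine the optimal age up to an absolute constant.

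## I. Introduction

Remote monitoring is useful only when the information at the monitor is recent. The age of information (AoI) [1] measures this by the time since the freshest delivered update was generated. One way to lower it is to let several sensors or service providers, called servers, report the same sources.

Javani, Zorgui and Wang [2] studied this multiple sensing network and asked how much is gained from having many servers. Their servers sample at Poisson times, have exponential service times, and follow the LCFS rule with preemption. They computed the average AoI for several cases of this design, and pointed out that it needs no cooperation among the servers.

An evaluation of one design does not tell us what the design gives up. A central controller could stagger the sampling times, direct the servers to the stalest source, and cancel an update once another server has made it obsolete. Its state includes the age of every source and the elapsed service time at every server, and its optimal policy is not known. We determine the worst-case value of all this coordination.

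Our contributions are as follows. Throughout, service times do not depend on the source, and preempted updates cannot be resumed.

- For the AoI averaged over the sources, servers that use only their own acknowledgments lose at most a factor of $2$. This holds for all $m$ and $n$, all service distributions and all budgets, and $2$ cannot be improved (Theorem 1).
- For the same objective, the LCFS design of [2] with well-chosen rates loses at most a factor of $2(1+e)$. The factor is $2e$ without budgets and $4$ for exponential service. These constants are also tight (Theorem 2).
- Both designs approximate the ages of all sources simultaneously, with the factors in the table below.
- For identical servers, one formula gives the optimal centralized AoI up to an absolute constant (Corollary 1).

| Design | Servers | Average over sources | Every source |
|---|---|---|---|
| Own acknowledgments | arbitrary | $2$ (tight) | $5$ |
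| Own acknowledgments | each exponential or without budget | $2$ (tight) | $2$ (tight) |
| LCFS | arbitrary | $2(1+e)$ (tight) | $22$ |
| LCFS | no budgets | $2e$ (tight) | $22$ |
| LCFS | exponential | $4$ (tight) | $4$ (tight) |

We do not claim that $5$ and $22$ are tight.

**Related work.** Parallel servers under fixed disciplines are analyzed in [2]–[7]. The fact that the age at the monitor is the minimum of the per-server ages is used in [6]. Sample-path optimality results for multiple servers appear in [8], [9], where the generation times of updates are given rather than controlled.

The closest approximation guarantees concern a single channel. Kadota et al. [10] obtained a factor of $2$ for randomized scheduling in slotted time. For general service times, Saurav [11] obtained a factor of $3$ against non-preemptive policies with Poisson arrivals. Saurav and Vaze [12] treated renewal arrivals, and allowed a preemptive benchmark when service is exponential. The models in [11], [12] include random arrivals and source-dependent service, so our results do not contain theirs. For one source and one server, optimal waiting is found in [13], and optimal preemption is characterized by Li, İnce and Uysal [14]. We know of no earlier constant-factor guarantee for heterogeneous parallel servers with general service times against all preemptive policies.

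We borrow several ideas. Our lower bound extends the rate-based bounds of [10], [11], and we use the threshold waiting rule of [13]. Choosing a cutoff by its reward per unit time is standard in restart theory [15]. We also use an exponential tail comparison in the style of Kingman [16], and forest rounding as in [17].

Section II presents the model and three basic lemmas. Section III treats distributed policies, Section IV treats LCFS networks, and Section V concludes. The longer proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $\mathbb E[X;B]=\mathbb E[X\mathbf 1_B]$. The total mass of a measure $x$ is $|x|$. When one server is under discussion, we drop its index.

## II. System Model and Preliminaries

In an *attempt*, a server takes a fresh sample of one source and transmits it. The attempt ends when the update is delivered, or earlier if the server preempts it, in which case the update is lost. A tie counts as a delivery. A server runs one attempt at a time, may idle, and makes finitely many attempts in finite time.

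The service times at Server $j$ are copies of $S_j\in(0,\infty]$, with distribution function $F_j\not\equiv0$. All service times are independent, and none is known in advance. Server $j$ has a *budget* $\lambda_j\in(0,\infty]$: the upper limit of its expected number of attempts per unit time is at most $\lambda_j$. It has *no budget* if $\lambda_j=\infty$.

Let $\Delta_i(t)$ be the age of Source $i$ at the monitor, with $\Delta_i(0)=0$. Under a policy $\pi$, its average is
$$\Delta_i^\pi=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,\Delta_i(u)\,du .$$
We compare three nested classes of policies. In each class, the parameters may be chosen offline from the description of the network.

- A *centralized* policy is any causal, possibly randomized, policy that sees the past of the entire network.
- In a *distributed* policy, each server uses only a clock, private randomness and its own deliveries.
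- In an *LCFS* policy, Server $j$ samples Source $i$ at independent Poisson times of finite rate $\lambda_j^{(i)}$, where $\sum_i\lambda_j^{(i)}\le\lambda_j$. Each sample preempts the update in service.

Let $\Delta^{\rm C}\le\Delta^{\rm D}\le\Delta^{\rm L}$ be the infima of $\frac1m\sum_i\Delta_i^\pi$ over these classes.

A class has *per-source factor* $C$ if, for every centralized $\pi$ and all numbers $a_i>C\Delta_i^\pi$, some policy in the class has age at most $a_i$ for every Source $i$. This implies the factor $C$ for every positively weighted sum of ages.

### A. A constraint on all centralized policies

For $0\le\tau\le T$, define
$$\ell_j(\tau)=\mathbb E\min(S_j,\tau),\qquad v_j(\tau,T)=\frac1T\,\mathbb E\big[(T-S_j)^2;\,S_j\le\tau\big].$$
An attempt that is preempted after time $\tau$ uses mean time $\ell_j(\tau)$. We regard $v_j(\tau,T)$ as its value for the target age $T$.

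**Lemma 1.** *Let $\pi$ be centralized, and let $T_i>2\Delta_i^\pi$ for all $i$. There are finite measures $x_{ij}$ on $(0,T_i]$ such that*
$$\sum_i\int\ell_j\,dx_{ij}\le1,\qquad\sum_i|x_{ij}|\le\lambda_j\qquad(j\in[n]),\tag{1}$$
$$\sum_j\int v_j(\tau,T_i)\,x_{ij}(d\tau)\ge1\qquad(i\in[m]).\tag{2}$$

*Proof.* Define the *cutoff* of an attempt as the time it would last if its service time were replaced by $\infty$, with all other randomness unchanged. By causality, its starting time, source and cutoff are independent of its service time $S$. It lasts for the minimum of $S$ and the cutoff, and it is delivered exactly when $S$ is at most the cutoff.

Consider the attempts of Server $j$ for Source $i$ that start in $[0,t]$, and truncate their cutoffs at $T_i$. Let $x_{ij}^t(B)$ be $1/t$ times the expected number of them with truncated cutoff in $B\subseteq(0,T_i]$. Attempts at one server do not overlap, and they obey the budget. Hence $x^t$ satisfies (1) up to $o(1)$ terms as $t\to\infty$.

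For $u\ge T_i$ we have
$$T_i-\Delta_i(u)\le\sum_g(T_i-u+g)_+,$$
where $g$ ranges over the sampling times of the updates of Source $i$ delivered by time $u$. Integrate over $u\in[T_i,t]$. An update with service time $S$ contributes at most $(T_i-S)_+^2/2$, so
$$T_i-\Delta_i^\pi-o(1)\le\frac{T_i}{2}\sum_j\int v_j(\tau,T_i)\,x_{ij}^t(d\tau).$$
Thus (2) holds with a fixed positive margin for all large $t$. Take $t$ large and scale the measures by a factor slightly below $1$ to obtain (1). Finally, remove the cutoffs below a small positive threshold. This makes the measures finite and preserves (2). ∎

We will use the *shares* $\theta_{ij}$, obtained by normalizing the terms of (2). They satisfy
$$\sum_j\theta_{ij}=1,\qquad 0\le\theta_{ij}\le\int v_j(\tau,T_i)\,x_{ij}(d\tau).\tag{3}$$

We also need a version with a common target. If $T>2\Delta^{\rm C}$, then randomly relabeling the sources in a nearly optimal policy gives every source an age below $T/2$. Apply Lemma 1 with all $T_i=T$, and put $x_j=\sum_ix_{ij}$. Then
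$$\int\ell_j\,dx_j\le1,\qquad|x_j|\le\lambda_j,\qquad\sum_j\int v_j(\tau,T)\,x_j(d\tau)\ge m.\tag{4}$$

### B. Combining independent servers

The local policies that we construct are regenerative, and we run them in steady state. A server can do this by drawing its initial state from the stationary law and idling through the attempt in progress.

Fix a source. For the analysis we may *count* only some of its deliveries, and unless we say otherwise we count all of them. Let $A_j$ be the time until Server $j$ first delivers a counted update that was sampled after time $0$. The $A_j$ are independent. By stationarity, $\mathbb P(\Delta_i(t)>u)\le\prod_j\mathbb P(A_j>u)$, and therefore
$$\Delta_i^\pi\le\mathbb E\min_jA_j.\tag{5}$$

For $\sigma,\gamma\ge0$, call $A$ *$(\sigma,\gamma)$-bounded* if it is stochastically dominated by a nonnegative variable $A'$ with
$$\mathbb E\min(A',t)\le\sigma+\gamma\,\mathbb P(A'\le t)\qquad\text{for all }t\ge0.\tag{6}$$
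The next lemma reduces the network to one inequality for each server.

**Lemma 2.** *Let the $A_j$ be independent and $(\sigma_j,\gamma_j)$-bounded. For any $\theta_j>0$ with $\sum_j\theta_j=1$,*
$$\mathbb E\min_jA_j\le\max_j\,(\sigma_j+\gamma_j\theta_j).$$

*Proof.* We may assume that each $A_j$ itself satisfies (6). The left side of (6) is continuous in $t$, so (6) also holds with $\mathbb P(A_j<t)$, for all $t\in[0,\infty]$. Put $B_j=\min_{k\ne j}A_k$. Conditioning on $B_j$ gives
$$\mathbb E\min_kA_k\le\sigma_j+\gamma_j\,\mathbb P(A_j<B_j)\qquad\text{for every }j.$$
The events $\{A_j<B_j\}$ are disjoint, so one of them has probability at most its $\theta_j$. ∎

When we apply this lemma, we omit the servers whose share is zero.

**Lemma 3.** *Suppose that a stationary server makes counted deliveries at rate $d>0$, and that their mean service time is $\sigma$. Suppose also that, given the past up to any counted delivery, the expected number of further counted deliveries in the next $u$ time units is at most $d(u+\delta)$, for all $u\ge0$. Then $A$ is $(\sigma,1/d+\delta)$-bounded.*

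*Proof.* Let $N(t)$ be the number of counted updates both sampled and delivered in $[0,t]$. If $S'$ is the service time of a typical counted update, then $\mathbb EN(t)=d\,\mathbb E(t-S')_+\ge d(t-\sigma)$. Conditioning at time $A$ gives
$$\mathbb EN(t)\le(1+d\delta)\,\mathbb P(A\le t)+d\,\mathbb E(t-A)_+ .$$
Now use $t-(t-A)_+=\min(A,t)$. ∎

## III. AoI in Distributed Networks

### A. Overview

A server could try to reproduce the rates $x_{ij}$ by making independent random attempts. The difficulty is that its deliveries may then come in bursts separated by long attempts, and a burst does little for the age. We give three local policies that control these bursts while keeping enough of the value $v$.

The first serves the sources in rounds. It preempts slightly more often than $x$ prescribes, and spends the time saved on one pause per round.

**Lemma 4.** *Let $x$ be a finite measure on $(0,T]$ with $\int\ell\,dx\le1$ and $|x|\le\lambda$. Let $0<\theta\le1$ and $m\theta\le\int v(\tau,T)\,x(d\tau)$. The server has a stationary local policy within its budget under which, for every source, $A$ is $(\sigma,\gamma)$-bounded with $\sigma+\gamma\theta\le T$.*

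The second allows different targets. It divides time into random epochs whose mean length is the same for every source.

**Lemma 5.** *Let $x_i$ be finite measures on $(0,T_i]$, and let $0<\theta_i\le\min\{1,\int v(\tau,T_i)\,x_i(d\tau)\}$. Suppose that $c>0$, $\kappa\ge1$ and $\sum_i\int(c+\ell)\,dx_i\le\kappa$. The server has a stationary local policy with attempt rate at most $1/c$ under which, for each of these sources, $A$ is $(\sigma_i,\gamma_i)$-bounded with*
$$\sigma_i+\gamma_i\theta_i\le\kappa T_i+\min(c,\ \kappa T_i/4).$$

Both lemmas are proved in the appendix. The third policy uses memorylessness.

**Lemma 6.** *Let the server be exponential, let the $x_i$ satisfy (1), and let the $\theta_i$ be as in Lemma 5. There is a stationary local policy within the budget under which, for each of these sources, $A$ is $(\sigma_i,\gamma_i)$-bounded with $\sigma_i+\gamma_i\theta_i\le T_i$.*

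*Proof.* Let $\mu$ be the service rate, so that $F=\mu\ell$. In each epoch, choose Source $i$ with probability $\int\ell\,dx_i$. Make attempts for it back to back, with independent cutoffs drawn from $x_i/|x_i|$, until one is delivered. With the remaining probability, idle for an exponential time of rate $\mu$.

Every epoch has an exponential length of rate $\mu$, whichever source is chosen. So the deliveries of Source $i$ form a Poisson process of rate $d=\int F\,dx_i$, and its attempts occur at rate $|x_i|$. Lemma 3 applies with $\delta=0$.

Let $S'$ be the service time of a delivered update of Source $i$. Then $\theta_i\le d\,\mathbb E(T_i-S')^2/T_i$, and hence
$$\sigma_i+\theta_i/d\le\mathbb E\big[S'+(T_i-S')^2/T_i\big]\le T_i.\qquad∎$$

### B. Main result

**Theorem 1.**

*(a) In every network, $\Delta^{\rm D}\le2\Delta^{\rm C}$.*

*(b) If each server is exponential or has no budget, then distributed policies have per-source factor $2$.*

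*(c) In every network, distributed policies have per-source factor $5$.*

*The constant $2$ in (a) and (b) cannot be reduced, even for identical exponential servers without budgets.*

*Proof.* For (a), take $T>2\Delta^{\rm C}$ and measures as in (4). Let $\theta_j$ be proportional to $\int v_j\,dx_j$, with sum $1$. Then $m\theta_j\le\int v_j\,dx_j$, so each server with $\theta_j>0$ can run the policy of Lemma 4. By (5) and Lemma 2, every source has age at most $T$.

For (b) and (c), take any $T_i>2\Delta_i^\pi$, the measures of Lemma 1, and the shares (3). Each server ignores the sources in which its share is zero. Put $r_j=\sum_i|x_{ij}|$.

For (b), use Lemma 6 at the exponential servers. At the others, use Lemma 5 with a small $c$ and $\kappa=1+cr_j$. Lemma 2 bounds the age of Source $i$ by a number that tends to $T_i$ as $c\to0$.

For (c), use Lemma 5 with $c=1/r_j$ and $\kappa=2$. The attempt rate is at most $r_j\le\lambda_j$, and the age of Source $i$ is at most $5T_i/2$.

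Example 1 proves tightness. ∎

**Example 1.** Take $n$ exponential servers of rate $1$ without budgets. A centralized policy can direct all servers to the sources in cyclic order. It moves to the next source at each delivery, and resamples at least every $\eta$ time units. The gaps between deliveries of one source are sums of $m$ exponentials of rate $n$, and each delivered update has age at most $\eta$. Letting $\eta\to0$ gives $\Delta^{\rm C}\le(m+1)/(2n)$.

Now take any distributed policy, and fix $u<1\le t$. Let $p_{ij}$ be the probability that Server $j$ delivers an update of Source $i$ during $(t-u,t]$. Then $\sum_ip_{ij}\le u$. Independence of the servers and the arithmetic–geometric mean inequality give
$$\frac1m\sum_i\mathbb P(\Delta_i(t)\ge u)\ge\Big(\prod_j\prod_i(1-p_{ij})\Big)^{1/m}\ge(1-u)^{n/m}.$$
Integrating over $u$ yields $\Delta^{\rm D}\ge m/(m+n)$. Thus
$$\frac{\Delta^{\rm D}}{\Delta^{\rm C}}\ge\frac{2mn}{(m+1)(m+n)},$$
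which tends to $2$ for $n=m^2\to\infty$. The same bound holds if the servers share random bits, since we can condition on those bits.

## IV. AoI in LCFS Networks

### A. Heterogeneous servers

We now remove the acknowledgments as well. The following criterion holds for all service distributions.

**Lemma 7.** *In an LCFS network, let $r_j\ge\sum_k\lambda_j^{(k)}$. Source $i$ has age at most $T$ if*
$$\sum_j\lambda_j^{(i)}\,\mathbb E\big[(T-S_j)_+e^{-r_jS_j}\big]\ge1.\tag{7}$$

*Proof.* Lowering $r_j$ increases the sum, so assume that $r_j=\sum_k\lambda_j^{(k)}$. Count the deliveries whose service time is below $T$. At Server $j$ they have rate $d_j=\lambda_j^{(i)}\mathbb E[e^{-r_jS_j};S_j<T]$. Let $\sigma_j$ be their mean service time.

After a delivery the server is empty, so all later deliveries come from later Poisson samples. Hence Lemma 3 applies with $\delta=0$. The terms of (7) equal $d_j(T-\sigma_j)$. Take $\theta_j$ proportional to them, with sum $1$. Then $\sigma_j+\theta_j/d_j\le T$, and Lemma 2 applies. ∎

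We next compare a cutoff with Poisson preemption. Suppose that $F(\tau)>0$, and note that $\mathbb E[S\mid S\le\tau]\le\ell(\tau)$. For nonincreasing $\phi\ge0$, Chebyshev's association inequality and Jensen's inequality give
$$\mathbb E[\phi(S)e^{-rS};S\le\tau]\ge e^{-r\ell(\tau)}\,\mathbb E[\phi(S);S\le\tau].\tag{8}$$
Associate with each cutoff $\tau>0$ the rate and the weight
$$r(\tau)=\min\{\lambda,1/\ell(\tau)\},\qquad\omega(\tau)=e^{r(\tau)\ell(\tau)}/r(\tau).$$
Since $e^z\le1+ez$ on $[0,1]$, we have $\omega\le1/\lambda+e\ell$. Therefore (1) implies
$$\sum_i\int\omega_j\,dx_{ij}\le\kappa,\tag{9}$$
where $\kappa=1+e$ in general and $\kappa=e$ when there are no budgets.

**Theorem 2.**

*(a) In every network, $\Delta^{\rm L}\le2(1+e)\Delta^{\rm C}$. If there are no budgets, then $\Delta^{\rm L}\le2e\,\Delta^{\rm C}$.*

*(b) If all servers are exponential, then LCFS policies have per-source factor $4$. In particular, $\Delta^{\rm L}\le4\Delta^{\rm C}$.*

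*(c) In every network, LCFS policies have per-source factor $22$.*

*None of the constants in (a) and (b) can be reduced.*

*Proof.* For (a), take $T>2\Delta^{\rm C}$ and measures as in (4). Put $h_j(r)=r\,\mathbb E[(T-S_j)_+e^{-rS_j}]$. By (8),
$$v_j(\tau,T)\le\mathbb E[T-S_j;S_j\le\tau]\le\omega_j(\tau)\,h_j(r_j(\tau)).$$
By (9) and averaging, some rate $r_j\le\lambda_j$ satisfies $\kappa h_j(r_j)\ge\int v_j\,dx_j$. Set $\lambda_j^{(i)}=r_j/m$. Since $(\kappa T-S)_+\ge\kappa(T-S)_+$, condition (7) holds with target $\kappa T$.

For (b), take the measures of Lemma 1 and set
$$r_j=\sum_i|x_{ij}|,\qquad\lambda_j^{(i)}=\frac12\int(1+r_j\ell_j)\,dx_{ij}.$$
By (1), $\sum_i\lambda_j^{(i)}\le r_j\le\lambda_j$. Fix a server, with service rate $\mu$. For $s>0$, the function $a\mapsto a/(1-e^{-as})-a$ is decreasing. Comparing its values at $\mu$ and $\mu+r$ gives
$$(1+r\ell(s))\,\mathbb E[e^{-rS};S\le s]\ge F(s).$$
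By monotonicity,
$$(1+r\ell(\tau))\,\mathbb E[e^{-rS};S\le s]\ge F(\min(s,\tau))\qquad\text{for all }s.$$
Integrating over $s\in[0,T_i]$ yields
$$(1+r\ell(\tau))\,\mathbb E[(T_i-S)_+e^{-rS}]\ge\mathbb E[T_i-S;S\le\tau]\ge v(\tau,T_i).$$
Integrate against $x_{ij}$, sum over $j$, and use (2). This gives (7) with target $2T_i$.

Part (c) is proved in the appendix, and Example 2 proves tightness. ∎

**Example 2.** Take one server. Under LCFS with total rate $r$, Source $i$ has age $1/(\lambda^{(i)}\mathbb Ee^{-rS})$ [18]. Hence
$$\Delta^{\rm L}\ge m/R,\qquad\text{where }R=\sup_{r\le\lambda}r\,\mathbb Ee^{-rS}.$$
Suppose that some stream of independent, identically distributed attempts, with lengths of finite variance, obeys the budget and delivers at rate $D$. Serving the sources cyclically, and moving on at each delivery, gives age $m/(2D)+O(1)$ as $m\to\infty$. So the ratio $\Delta^{\rm L}/\Delta^{\rm C}$ is at least $2D/R-o(1)$. We use three instances.

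- For exponential service with $\mu=\lambda=1$, we have $D=1$ and $R=1/2$. This gives $4$.
- For $S=1$ and no budget, we have $D=1$ and $R=1/e$. This gives $2e$.
- Let $\lambda$ be large. Let $S=\lambda^{-2}$ with probability $1/(e\lambda)$, and $S=1$ otherwise. Use independent slots, of length $1$ with probability $1/\lambda$ and of length $\lambda^{-2}$ otherwise, with one attempt in each. The mean slot length is at least $1/\lambda$, so the budget is met. As $\lambda\to\infty$, we have $D\to1+1/e$, while $R\le\sup_{r\le\lambda}\{r/(e\lambda)+re^{-r}\}\to1/e$. This gives $2(1+e)$.

### B. Homogeneous servers

We can now answer the question of [2] about the gain from multiple servers, up to an absolute constant and for all policies.

**Corollary 1.** *For $n$ identical servers, each with service distribution $F$ and budget $\lambda$, put*
$$\Gamma=\inf_{\tau:\,F(\tau)>0}\left\{\mathbb E[S\mid S\le\tau]+\frac mn\cdot\frac{\ell(\tau)+1/\lambda}{F(\tau)}\right\}.$$
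*Then $\Gamma/4\le\Delta^{\rm C}\le\Delta^{\rm L}\le e\Gamma$. For exponential service of rate $\mu$, both ages are within absolute constant factors of*
$$\frac m{n\mu}+\frac m{n\lambda}+\sqrt{\frac m{n\lambda\mu}}.$$

*Proof.* Write $s_\tau=\mathbb E[S\mid S\le\tau]$, and let $T>2\Delta^{\rm C}$. By (4), some server has $\int v\,dx\ge m/n$ and $\int(\ell+1/\lambda)\,dx\le2$. So some $\tau\le T$ satisfies
$$F(\tau)(T-s_\tau)\ge v(\tau,T)\ge\frac m{2n}\big(\ell(\tau)+1/\lambda\big).$$
Hence $T\ge\Gamma/2$, which proves the lower bound.

For the upper bound, fix $\tau$. Let each server split the rate $r=1/(\ell(\tau)+1/\lambda)$ equally among the sources. By (8), condition (7) holds with $T=s_\tau+em/(nrF(\tau))$.

For exponential service, $\ell/F=1/\mu$. Moreover, $s_\tau$ and $F(\tau)/\mu$ are both within absolute constant factors of $\min(\tau,1/\mu)$. Minimizing $s+m/(n\lambda\mu s)$ over $0<s\le1/\mu$ gives the last claim. ∎

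Thus, for exponential servers with fixed $m$, $\mu$ and finite $\lambda$, the optimal age is of order $n^{-1/2}$. No amount of coordination improves this exponent.

## V. Conclusion

For the AoI averaged over the sources, the worst-case value of coordination among servers is exactly a factor of $2$. If the servers also give up acknowledgments and use Poisson LCFS, the worst-case loss is exactly $2(1+e)$, or $4$ for exponential service.

Two constants remain open. With arbitrary service distributions and budgets, the best per-source factor lies in $[2,5]$ for distributed policies and in $[2(1+e),22]$ for LCFS. Our proofs do not cover service times that depend on the source.

## Appendix

**Proof of Lemma 4.** Rescale time so that $T=1$.

*Step 1: the policy.* In a *random attempt*, the server draws a cutoff from $x/|x|$ and starts an independent exponential timer of rate $\theta$. It preempts when the first of the two expires. Define, on $(0,1]$,
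$$\nu(ds)=\frac1m\,e^{-\theta s}\,x([s,1])\,F(ds).$$
A random attempt is delivered with service time in $ds$ with probability $m\nu(ds)/|x|$. Since $e^{-\theta s}\ge1-s$,
$$\int(1-s)\,\nu(ds)\ge\frac1m\int v\,dx\ge\theta.$$
Scale $x$ down so that $\int(1-s)\,\nu(ds)=\theta$. Put $d=|\nu|$ and $\beta=\int s\,\nu(ds)$. Then
$$d=\theta+\beta.\tag{10}$$

The length $L$ of a random attempt satisfies $|x|\,\mathbb P(L>s)=q(s)$, where
$$q(s)=e^{-\theta s}q_0(s),\qquad q_0(s)=x((s,1])\,(1-F(s)).$$
The function $q_0$ is nonincreasing, vanishes beyond $1$, and has integral $\int\ell\,dx\le1$. Put $b=\int_0^\infty q=|x|\,\mathbb EL$. Since $m\beta=|x|\,\mathbb E[L;\text{delivered}]$, we have $\beta\le b\le1$.

Let $S'$ have law $\nu/d$, and choose $w\ge0$ with $d\,\mathbb E(w-S')_+=1-b$. In each round, the server serves Sources $1,\dots,m$ in order. For each source, it repeats random attempts until one is delivered. After the last delivery of the round, it idles until that update is at least $w$ old.

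A round contains $|x|/d$ attempts on average, and its mean length is $b/d+(1-b)/d=1/d$. The attempt rate is therefore $|x|\le\lambda$.

*Step 2: the gaps.* Fix a source. The sampling times of its delivered updates form a renewal process. Let $Z$ be the total length of the failed attempts that precede one delivery. A gap of this process has the law of
$$X=\max(S',w)+Z+J_1+\dots+J_{m-1},$$
where all terms are independent and each $J_k$ is distributed as $Z+S'$. The time $X^e$ until the first renewal after $0$ satisfies $\mathbb P(X^e>t)=d\,\mathbb E(X-t)_+$. Moreover, $A$ is the sum of $X^e$ and an independent copy of $S'$.

Let $\tilde X$ be obtained from $X$ by replacing $m-1$ with an independent geometric variable on $\{0,1,\dots\}$ of the same mean. The $J_k$ are nonnegative and identically distributed, so $\mathbb E(X-t)_+$ is convex in the number of $J$-terms. Jensen's inequality then gives
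$$\mathbb P(X^e>t)\le G(t):=d\,\mathbb E(\tilde X-t)_+ .$$

There is another description of $\tilde X$. Mark each delivered attempt independently with probability $1/m$, so that an attempt is marked with probability $p=d/|x|$. Then $\tilde X$ is the total length of the attempts up to and including the first marked one, with that last length raised to at least $w$.

*Step 3: an exponential tail.* We claim that, for all real $t$,
$$G(t)\le\bar G(t):=e^{-dt_+}+d(-t)_+ .$$
For $t\le w$ this holds because $G(t)=1-dt$. For $t>w$, conditioning on the first attempt gives
$$G(t)=d\,\mathbb E[(L-t)_+;\text{marked}]+\mathbb E[G(t-L);\text{unmarked}].\tag{11}$$
If $G$ is replaced by $\bar G$, the right side of (11) becomes
$$d\,\mathbb E(L-t)_++e^{-dt}\,\mathbb E\big[e^{d\min(L,t)};\text{unmarked}\big].$$
Since $|x|\,\mathbb P(L>s,\text{unmarked})=q(s)-\nu((s,1])$, this equals $e^{-dt}(1-p+pI)$, where
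$$I=\int_0^\infty e^{d\min(s,t)}q(s)\,ds-\int_0^te^{ds}\,\nu((s,1])\,ds .$$

We show that $I\le1$. The properties of $q_0$ imply $\int_u^\infty q_0\le(1-u)_+$. By (10) and $\beta\le1$, the first integral in $I$ is at most
$$\int_0^\infty e^{\beta\min(s,t)}q_0(s)\,ds\le1+\int_0^t\beta e^{\beta u}(1-u)_+\,du\le1+\beta\min(t,1).$$
The second integral is at least $\int\min(s,t)\,\nu(ds)\ge\beta\min(t,1)$. So $I\le1$.

It follows from (11) that the finite number $\varepsilon=\sup_t(G(t)-\bar G(t))_+$ satisfies $\varepsilon\le(1-p)\varepsilon$. Hence $\varepsilon=0$, and the claim holds.

*Step 4: conclusion.* By Step 3, $A$ is stochastically dominated by $A'=S'+Y$, where $Y$ is an independent exponential variable of rate $d$. Conditioning on $S'$ gives
$$\mathbb E\min(A',t)=\mathbb E\min(S',t)+\mathbb P(A'\le t)/d .$$
So $A$ is $(\beta/d,1/d)$-bounded, and $\beta/d+\theta/d=1$ by (10). ∎

**Proof of Lemma 5.**

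*Step 1: the cutoffs.* Let $\tau_i\in[0,T_i]$ maximize $v(\tau,T_i)/(c+\ell(\tau))$. The maximum exists by upper semicontinuity, and it is positive. For $s\le\tau_i$,
$$\frac{F(s)}{F(\tau_i)}\le\frac{v(s,T_i)}{v(\tau_i,T_i)}\le\frac{c+\ell(s)}{c+\ell(\tau_i)}.\tag{12}$$
The first inequality holds because the weight $(T_i-s)^2$ decreases on $[0,T_i]$. The second holds by maximality.

Let $\tau_*=\max_i\tau_i$ and $M=(c+\ell(\tau_*))/F(\tau_*)$. Then (12) gives
$$F(s)\le(c+\ell(s))/M\qquad(s\le\tau_*).\tag{13}$$
In particular, $z_i=(c+\ell(\tau_i))/M$ lies in $[F(\tau_i),1]$. Let $y_i$ be proportional to $\int(c+\ell)\,dx_i$, with sum $1$.

*Step 2: the policy.* At the start of each epoch, choose Source $i$ with probability $y_i$. The epoch consists of *trials*. In a trial, the server idles for time $c$ and then makes an attempt with cutoff $\tau_i$. A delivery ends the epoch. After a failure, the epoch ends with probability $(z_i-F(\tau_i))/(1-F(\tau_i))$.

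Each trial ends its epoch with probability $z_i$, so the mean epoch length is $M$ for every source. The attempt rate is at most $1/c$. Source $i$ is delivered at rate
$$d_i=y_iF(\tau_i)/(c+\ell(\tau_i)).$$

Consider a trial of random length $L$. The probability that it ends its epoch within time $s$ of its own start is at most $\mathbb E\min(L,s)/M$. This is trivial for $s<c$. It follows from (13) for $c\le s<c+\tau_i$, and it is an equality for larger $s$.

Start an epoch at time $0$, and sum this bound over the trials that start in $[0,u]$. These trials cover $[0,u]$ without overlap. So the expected number of epochs that start in $[0,u]$ is at most $1+u/M$.

*Step 3: deliveries after a delivery.* Fix $i$, drop its index, and rescale time so that $T=1$. Write $\ell_0=\ell(\tau)$ and $\bar\ell=c+\ell_0$. Let $K(u)$ be the expected number of trials for this source that start in $[0,u]$, with $K(u)=0$ for $u<0$. Such a trial either opens an epoch or follows a failed trial of length exactly $c+\tau$. Hence, for $u\ge0$,
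$$K(u)\le y(1+zu/\bar\ell)+(1-z)K(u-c-\tau).$$
Since $c+\tau\ge\bar\ell$, induction over intervals of length $c+\tau$ gives $K(u)\le y(1+u/\bar\ell)$ for $u\ge0$.

Let $S'$ be distributed as $S$ given $S\le\tau$. A new epoch starts at every delivery. So the expected number of further deliveries of this source within time $u$ is
$$F(\tau)\,\mathbb EK(u-c-S')\le d\,\mathbb E(u+\ell_0-S')_+\le d(u+\delta),\qquad\delta:=\mathbb E(\ell_0-S')_+ .$$
By Lemma 3, $A$ is $(\sigma,\gamma)$-bounded with $\sigma=\mathbb ES'$ and $\gamma=1/d+\delta$.

*Step 4: bounding $\delta$.* Put $a=\mathbb E(1-S')^2\in(0,1]$. Maximality of $\tau$ and the choice of $y$ give
$$\theta\le\int v\,dx\le\kappa y\,v(\tau,1)/\bar\ell=\kappa da.\tag{14}$$
Let $V$ and $W$ have the distribution functions $v(s,1)/v(\tau,1)$ and $(c+\ell(s))/\bar\ell$ on $[0,\tau]$. Both are below $1$ almost surely. By (12), $V$ stochastically dominates $W$.

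We have $\ell_0<1$, since $a>0$. The function
$$f(s)=\frac{1-\max(s,\ell_0)}{(1-s)^2}-1$$
is nondecreasing on $[0,1)$, with $f(0)=-\ell_0$. Its primitive $\Phi(s)=\int_0^sf$ is convex, and direct integration gives $\Phi(\ell_0)=0$. Since $\sigma+\delta=\mathbb E\max(S',\ell_0)$, Jensen's inequality yields
$$\frac{1-\sigma-\delta-a}{a}=\mathbb Ef(V)\ge\mathbb Ef(W)=\frac{-c\ell_0+\mathbb E\,\Phi(\min(S,\tau))}{\bar\ell}\ge-\frac{c\ell_0}{\bar\ell}.$$
Thus $\sigma+\delta+a\le1+c\ell_0/\bar\ell$. Also $\sigma+a\le1$, because $s+(1-s)^2\le1$ on $[0,1]$. Combine these two bounds with weights $\theta$ and $1-\theta$, and use (14):
$$\sigma+\gamma\theta\le\sigma+\theta\delta+\kappa a\le\kappa+\theta c\ell_0/\bar\ell .$$
The last term is at most $c$, because $\theta\le1$. It is also at most $\kappa c\ell_0/(c+\ell_0)^2\le\kappa/4$, because $\theta\le\kappa d\le\kappa/\bar\ell$. Restoring the time unit proves the lemma. ∎

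**Proof of Theorem 2(c).** Take the measures of Lemma 1, put $\kappa=1+e$, and order the sources so that $T_1\le\dots\le T_m$. An LCFS server has a single total sampling rate, so we must round its mixture of cutoffs to one choice.

*Step 1: modes and classes.* Call a cutoff $\tau$ with $F(\tau)>0$ a *mode* of the server, and discard the other cutoffs. With $r=r(\tau)$, define its throughput and its latency by
$$R=r\,\mathbb E[e^{-rS};S\le\tau],\qquad\sigma=r\,\mathbb E[Se^{-rS};S\le\tau]/R .$$
Then $\sigma\le\tau$ and $R\sigma\le1/e$. By (8), $\omega R\ge F(\tau)\ge v(\tau,T_i)/T_i$ for $\tau\le T_i$.

Let $I_0=(0,5T_1]$, and let $I_k=(5^kT_1,5^{k+1}T_1]$ for $k\ge1$. A mode has class $k$ if $\sigma\in I_k$. Source $i$ has class $k(i)$ if $T_i\in I_{k(i)}$. The modes used by $x_{ij}$ have class at most $k(i)$. Every mode of class at most $k(i)$ has latency at most $5T_i$.

Let $z_{jk}$ be the mass of the class-$k$ modes under the measure $\kappa^{-1}\omega_j\sum_ix_{ij}$. By (9), $\sum_kz_{jk}\le1$. Whenever $z_{jk}>0$, select a class-$k$ mode of Server $j$ whose throughput $R_{jk}$ is at least the class average under this measure. Then (2) gives, for every $K\ge0$,
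$$\sum_{k\le K}\sum_jz_{jk}R_{jk}\ge\frac1\kappa\sum_{i:\,k(i)\le K}\frac1{T_i}.\tag{15}$$

*Step 2: rounding.* Join Server $j$ to class $k$ when $z_{jk}>0$. Suppose this bipartite graph has a cycle. We can perturb $z$ along the cycle so that all server sums, and all but one of the class totals $\sum_jz_{jk}R_{jk}$, stay fixed. Choose the direction in which the remaining total does not decrease, and continue until an edge disappears. Repeating this gives a forest that still satisfies (15).

Ignore isolated servers. Root each tree at a class, using class $0$ in the tree that contains it. Give each server entirely to its parent class, in the selected mode.

Class $0$ loses nothing. A class $k\ge1$ loses at most its parent server, whose throughput in that class is at most $1/(e5^kT_1)$. So the total loss is at most $1/(4eT_1)$. Source $1$ appears in every sum on the right of (15), and $1/\kappa-1/(4e)>1/6$. Hence, for every $K$, the servers given to classes at most $K$ have total throughput at least $\frac16\sum_{k(i)\le K}1/T_i$.

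*Step 3: allocating the throughput.* Let $r_j$, $R_j$ and $\sigma_j$ describe the mode of Server $j$. Allocate throughput to the sources in the order $1,\dots,m$. By Step 2, we obtain fractions $p_{ij}\ge0$ with
$$\sum_ip_{ij}\le1,\qquad\sum_jp_{ij}R_j=\frac1{6T_i},$$
such that Source $i$ uses only classes at most $k(i)$. Set $\lambda_j^{(i)}=p_{ij}r_j$. Then
$$\sum_j\lambda_j^{(i)}\,\mathbb E\big[(11T_i-S_j)_+e^{-r_jS_j}\big]\ge\sum_jp_{ij}R_j(11T_i-\sigma_j)\ge1 .$$
By Lemma 7, Source $i$ has age at most $11T_i$. Since $T_i$ can be any number above $2\Delta_i^\pi$, the per-source factor is $22$. ∎
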